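# A hard edge inside a soft one: Airy statistics below the Tracy–Widom threshold in the SYK model with q ≥ 0.12N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altland et al. proposed that two independent mechanisms shape the spectral edge of a many-body chaotic system: a collective motion of the whole spectrum, and random matrix correlations between neighboring levels. We prove a precise form of this picture for the Sachdev–Ye–Kitaev (SYK) model with $N\equiv2\pmod 4$ Majorana fermions and even interaction order $0.12N\le q<N/2$. Let $D$ be the dimension of a parity sector and $K$ the number of Gaussian couplings. Measured from a random edge, which is computed from the first $O(N)$ moments of the Hamiltonian, the extreme levels converge to the Airy process. The edge itself follows the norm of the couplings, which is asymptotically independent of that process. For $K\ll D^{4/3}$ the ground state energy is therefore Gaussian, on a scale far above the level spacing, while the excitation gaps keep their GUE law. At $K\asymp D^{4/3}$ the limit is the Airy process with an independent Gaussian shift. The proof represents the model as a GUE matrix with a complex external source. Fixed $q$ is not covered.

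## I. Introduction

The extreme eigenvalues of a large invariant random matrix are pinned to within a few level spacings, and their joint law is the Airy process [1]. A many-body Hamiltonian has far fewer random parameters than matrix elements. How much of this rigid structure does it retain near its ground state?

Altland, Kim, Micklitz, Rezaei, Sonner and Verbaarschot [2] approach this question by distinguishing *dense* systems, which have a random matrix edge, from *sparse* systems, whose edge is soft. Their field theory of the SYK model has two channels of fluctuations, which they argue are independent.

*Collective fluctuations.* The spectrum is stretched from sample to sample by a relative amount $(2K)^{-1/2}$, where $K$ is the number of couplings [3, 4]. This blurs the edge of the averaged density.

*Microscale correlations.* Within one sample, neighboring levels repel as in random matrix theory.

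Reference [2] leaves open where the crossover between the two classes lies, and its treatment of the sparse class stops short of the outermost levels. A soft averaged edge could hide a complete random matrix edge in every sample, or the last few levels could follow a different law.

We settle this for the unitary class and $q\ge0.12N$, that is, from about $K=D^{1.06}$ upward. **In this range the soft edge is an exact GUE edge, displaced rigidly by a random amount.** The displacement exceeds the level spacing when $K\ll D^{4/3}$, which happens for $q/N<0.1739\ldots$

Rigorous work on the SYK model gives the global density and its fluctuations [5], the leading order of the ground state energy [6, 7], and a mesoscopic local law for $q\ll\sqrt N$ [8]. In our range, matrix concentration inequalities locate the edge to leading order [9]. None of these results resolves individual levels. There is numerical evidence for a random matrix first gap in the SYK model [10], and for a passage from Gaussian to Tracy–Widom fluctuations in embedded ensembles [11]. The closest theorems concern Erdős–Rényi graphs [12–14], and the idea of a random edge comes from there. Those proofs use independent matrix entries, which are not available here.

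Our proof uses polynomials of degree about $D^{1/3}$, following [15, 16]. We write the Hamiltonian, exactly at the level of moments, as a GUE matrix plus an external source. We then show that the moments of the source are small and weakly fluctuating. Such a source moves the GUE edge without changing its shape.

Section II states the result. Sections III and IV treat the two channels, and Section V combines them. The two main estimates are proved in the appendices.

## II. Setting the scene

Let $\chi_1,\dots,\chi_N$ be Majorana operators, $\{\chi_i,\chi_j\}=2\delta_{ij}$. For $\mu\subset\{1,\dots,N\}$ of even size, put $X_\mu=i^{|\mu|/2}\prod_{j\in\mu}\chi_j$. We assume throughout that

$$N\equiv2\pmod4,\qquad q\text{ is even},\qquad 0.12N\le q<N/2. \tag{1}$$

On one parity sector, of dimension $D=2^{N/2-1}$, consider

$$H=K^{-1/2}\sum_{|\mu|=q}J_\mu X_\mu,\qquad K=\binom Nq,$$

with independent standard Gaussians $J_\mu$. Condition (1) gives $D^{1.05}\le K\le D^2$ for large $N$. Write $\operatorname{tr}=D^{-1}\operatorname{Tr}$ and

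$$R^2=\operatorname{tr}H^2=\frac1K\sum_\mu J_\mu^2,\qquad \sigma=K^{-1/2}+D^{-2/3}.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$. Since $H$ and $-H$ have the same law, these also describe the lowest levels. Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy process of the GUE, and let $Z$ be an independent standard Gaussian.

**Theorem.** *Assume (1). There are a constant $c>0$, a deterministic $e=2+O(D^{-c})$, and a function $\mathcal E$ of the first $O(N)$ moments $\operatorname{tr}H^l$, with the following properties. For every fixed $k$,*

$$\Big(\sqrt{K/2}\,(R^2-1),\ \big(D^{2/3}(\lambda_i-\mathcal E)\big)_{i\le k}\Big)\ \Longrightarrow\ \big(Z,(\mathfrak a_i)_{i\le k}\big). \tag{2}$$

*Moreover, with $O_{\mathbb P}$ denoting a bound in probability,*

$$\mathcal E=eR+O_{\mathbb P}(D^{-c}\sigma). \tag{3}$$

The following consequences are immediate.

**Corollary.** *Assume (1).*

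1. *The gaps $D^{2/3}(\lambda_1-\lambda_i)$ converge jointly to $\mathfrak a_1-\mathfrak a_i$.*
2. *If $K/D^{4/3}\to0$, then $\sqrt{K/2}\,(\lambda_1-e)\Rightarrow Z$, independently of the gaps.*
3. *If $K/D^{4/3}\to\vartheta\in(0,\infty]$, then $D^{2/3}(\lambda_i-e)\Rightarrow\mathfrak a_i+\sqrt{2/\vartheta}\,Z$, jointly in $i$.*
4. *If $K\ge D^{4/3-c}$, the model with couplings of fixed norm has a hard edge: $D^{2/3}(\lambda_i/R-e)\Rightarrow\mathfrak a_i$.*

Below, $c$ and $C$ are positive constants that may change from line to line. We use the scales

$$L=D^{1/3},\qquad n=\lceil N^{0.6}L\rceil,\qquad n_*=\lceil N^3L\rceil,$$

and write $I=[-2,2]$. Let $\mathcal P$ be the family of the $D^2$ even sets with $|\mu|<N/2$. On the sector, the $X_\mu$ with $\mu\in\mathcal P$ are Hermitian unitaries and form an orthonormal basis for $\operatorname{tr}$. They are closed under multiplication up to phases, and $X_\mu X_\nu=(-1)^{|\mu\cap\nu|}X_\nu X_\mu$.

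## III. Collective fluctuations

It is convenient to give the identity the variance it has in the GUE. Until the last step of Section V we replace $H$ by

$$\sqrt{1-D^{-2}}\,H+J_\emptyset/D=\sum_{\mu\in\mathcal P}\sqrt{p(\mu)}\,J_\mu X_\mu ,$$

where $J_\emptyset$ is one more standard Gaussian. This defines a probability vector $p$ with $p(\emptyset)=D^{-2}$.

Let $W,W'$ be independent GUE matrices with $\mathbb E|W_{ij}|^2=1/D$, and put $B=H+iW'$. The entries of $W+iW'$ have vanishing second moments, without complex conjugation. Wick's theorem therefore gives

$$\mathbb E F(H)=\mathbb EF(W+B) \tag{4}$$

for every polynomial $F$ in the matrix entries.

Let $F$ be a polynomial in the traces $\operatorname{tr}H^l$, of degree at most $D$ in $H$. By unitary invariance, $\mathbb E_WF(W+B)$ is a unique polynomial in the variables $b_l=\operatorname{tr}B^l$ with $l\le D$. We denote it by $\langle F\rangle_{\mathsf b}$. Its degree is at most $\deg F$ when $b_l$ is given degree $l$. Thus the model differs from the GUE only through the law of $\mathsf b=(b_l)$.

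Let $\kappa(l_1,\dots,l_f)$ be the joint cumulant of $\operatorname{tr}B^{l_1},\dots,\operatorname{tr}B^{l_f}$. For $r>1$ define

$$\|\mathsf b\|=\sum_lr^l|b_l|,\qquad \|\kappa_f\|=\sum_{l_1+\dots+l_f\le n_*}r^{l_1+\dots+l_f}|\kappa(l_1,\dots,l_f)|,$$

where the single term $\kappa(2,2)$ is omitted from $\|\kappa_2\|$.

**Proposition 1.** *There are constants $r>1$ and $c>0$ such that*

$$\|\kappa_1\|\le D^{-c},\qquad 0\le\kappa(2,2)\le\frac2K,\qquad \frac{\|\kappa_f\|}{f!}\le C^fD^{-c}\sigma^2D^{-(f-2)/2}\quad(f\ge2).$$

The proof is in Appendix B. We fix this $r$ and take $\mathsf b\in\mathbb C^{n_*}$, extended by zeros. The mean source $\bar{\mathsf b}=(\kappa(l))_{l\le n_*}$ is real, and $\bar b_2=0$.

**Lemma 1.** *Let $\Phi$ be a polynomial in $\mathsf b$ of degree at most $n_*$. Suppose that*

$$|\partial_{l_1}\cdots\partial_{l_j}\Phi(\bar{\mathsf b})|\le A\,\omega^jr^{l_1+\dots+l_j}$$

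*for all indices, where $1\le\omega\le D^{0.4}$. Then*

$$\mathbb E\Phi(\mathsf b)=\Phi(\bar{\mathsf b})+\tfrac12\kappa(2,2)\,\partial_2^2\Phi(\bar{\mathsf b})+O\big(A(D^{-c}\sigma^2\omega^2+\sigma^4\omega^4)\big).$$

*Proof.* The moment–cumulant formula reads

$$\mathbb E\Phi(\mathsf b)=\exp\Big(\sum_{f\ge2}\frac1{f!}\sum_{l_1,\dots,l_f}\kappa(l_1,\dots,l_f)\,\partial_{l_1}\cdots\partial_{l_f}\Big)\Phi(\bar{\mathsf b}).$$

Terms with $\sum l_i>n_*$ annihilate $\Phi$. Expand the exponential and use Proposition 1, together with $\omega D^{-1/2}\to0$ and $\sigma\omega\to0$. ∎

## IV. Microscale correlations

### A. The GUE in a small complex source

For $\|\mathsf b\|\le N^{-3}$, the function

$$\zeta(u)=u+u^{-1}+\sum_lb_lu^{-l-1}$$

has two simple critical points $u_\pm=\pm1+O(\|\mathsf b\|)$ near the unit circle. Its critical values play the role of the two spectral edges. Let

$$\mathcal A_{\mathsf b}(x)=\gamma_0(\mathsf b)+\gamma_1(\mathsf b)x$$

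be the affine map sending $\zeta(u_\pm)$ to $\pm2$. It is holomorphic in $\mathsf b$, and it is the identity at $\mathsf b=0$.

We use two kinds of observables. An *edge statistic* is a product $F(H)=\prod_{i\le k}\operatorname{Tr}P_i'(H)$ with $k$ fixed, where the $P_i$ are polynomials such that

$$\deg P_i\le Cn,\qquad |P_i(x)|\le\frac{C}{L^2\,(1+L^2(4-x^2))}\quad(x\in I). \tag{5}$$

A *slow statistic* is $Y(H)=\operatorname{tr}Q'(H)$, with $\deg Q\le CN$ and $\sup_I|Q|\le N^C$. Its *planar value* is

$$Y^{\mathsf b}=\oint_{|u|=1}Q(\zeta(u))\frac{du}{2\pi i}.$$

On this contour $\zeta$ stays within $N^{-3}$ of $I$, so $|Y^{\mathsf b}|\le N^C$. For example, $(\operatorname{tr}H^2)^{\mathsf b}=1+b_2$.

**Proposition 2.** *Let $\|\mathsf b\|\le N^{-3}$, and let $\xi\in\mathbb C^2$ satisfy $|\xi|\le1/4$. For an edge statistic $F$ and $0\le j\le Cn$ slow statistics $Y_{(i)}$,*

$$\Big|\Big\langle F(\mathcal A_{\mathsf b}H+\xi_0+\xi_1H)\prod_{i\le j}\big(Y_{(i)}-Y_{(i)}^{\mathsf b}\big)\Big\rangle_{\mathsf b}\Big|\le e^{CN^{0.9}+Cn\sqrt{|\xi|}}\Big(\frac{N^Cj^2}D\Big)^j. \tag{6}$$

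*For a single slow statistic, $\langle Y^2\rangle_{\mathsf b}=(Y^{\mathsf b})^2+O(N^CD^{-2})$.*

The proof is in Appendix A. Note that $e^{CN^{0.9}}=D^{o(1)}$.

### B. The moving edge

The source fluctuates on the scale $K^{-1/2}$, which may far exceed the level spacing $L^{-2}$. We must therefore estimate $\mathcal A_{\mathsf b}$ from $H$ itself.

Let $\bar\zeta$ be $\zeta$ at $\bar{\mathsf b}$. Its Faber polynomials $\mathcal F_l$ are defined by $\mathcal F_l(\bar\zeta(u))=u^l+O(u^{-1})$ at infinity. For $x\in I$,

$$\mathcal F_l(x)=\oint_{|u|=1+1/N}\frac{u^l\,\bar\zeta'(u)}{\bar\zeta(u)-x}\frac{du}{2\pi i}.$$

This contour is allowed because $|\bar\zeta(u)-x|\ge cN^{-2}$ on and outside it. Hence $\sup_I|\mathcal F_l|\le CN^2$ for $l\le CN$.

The derivative of the critical value $\zeta(u_\pm)$ in $b_l$ is $u_\pm^{-l-1}$. It follows that $|\partial_l\gamma_i(\bar{\mathsf b})|\le C(1+CD^{-c})^l$. For a large constant $C_0$ and $i=0,1$, define the real slow statistics

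$$Y_i=y_i+\sum_{l\le C_0N}\partial_l\gamma_i(\bar{\mathsf b})\operatorname{tr}\mathcal F_l(H),$$

with the constants $y_i$ chosen so that $Y_i^{\bar{\mathsf b}}=\gamma_i(\bar{\mathsf b})$.

In general, $\partial_lY^{\mathsf b}$ is the coefficient of $u^l$ in $Q'(\zeta(u))$. So $Y_i^{\mathsf b}$ and $\gamma_i(\mathsf b)$ have the same derivatives at $\bar{\mathsf b}$ in the directions $l\le C_0N$. The remaining directions are suppressed by the weights $r^l$. Taylor's formula and Cauchy's estimate give, for $\|\mathsf b-\bar{\mathsf b}\|\le N^{-4}$,

$$|Y_i^{\mathsf b}-\gamma_i(\mathsf b)|\le N^C\|\mathsf b-\bar{\mathsf b}\|^2+D^{-1}. \tag{7}$$

We now define

$$\hat H=Y_0+Y_1H,\qquad \mathcal E=\frac{2-Y_0}{Y_1},\qquad e=\bar\zeta(u_+). \tag{8}$$

### C. Comparison with the GUE

**Proposition 3.** *For every edge statistic, $\mathbb EF(\hat H)=\mathbb EF(W)+O(D^{-c})$.*

*Proof.* The polynomial $\Phi(\mathsf b)=\langle F(\hat H)\rangle_{\mathsf b}$ has degree at most $CNn\le n_*$. Put $\xi_i=Y_i^{\mathsf b}-\gamma_i(\mathsf b)$, so that

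$$\hat H=\mathcal A_{\mathsf b}H+\xi_0+\xi_1H+(Y_0-Y_0^{\mathsf b})+(Y_1-Y_1^{\mathsf b})H.$$

Expand $F(\hat H)$ in powers of the $Y_i-Y_i^{\mathsf b}$. Only orders $j\le Cn$ occur. Each term of order $j$ is a Taylor coefficient in $\xi$ of the average in (6).

Assume $\|\mathsf b-\bar{\mathsf b}\|\le D^{-0.01}$. Cauchy's estimate with radius $c(j/n)^2$ bounds the terms of order $j$ by

$$D^{o(1)}e^{Cn\sqrt{|\xi|}}(N^Cn^2/D)^j .$$

Summing over $j$ and using (7), we obtain

$$|\Phi(\mathsf b)|\le D^{o(1)}e^{N^Cn\|\mathsf b-\bar{\mathsf b}\|},\qquad \Phi(\bar{\mathsf b})=\langle F(\mathcal A_{\bar{\mathsf b}}H)\rangle_{\bar{\mathsf b}}+O(D^{-1/4}). \tag{9}$$

To bound a derivative of order $j\le n_*$, apply Cauchy's estimate in $j$ variables, with radius $r^{-l}D^{-0.35}$ for a variable in direction $l$. On this polydisc $\|\mathsf b-\bar{\mathsf b}\|\le jD^{-0.35}$, so (9) gives $|\Phi|\le D^{o(1)}2^j$. Lemma 1 therefore applies with $A=D^{o(1)}$ and $\omega=2D^{0.35}$. Together with (4), it yields

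$$\mathbb EF(\hat H)=\Phi(\bar{\mathsf b})+O(D^{-1/4}).$$

Finally, $\mathsf b\mapsto\langle F(\mathcal A_{\mathsf b}H)\rangle_{\mathsf b}$ is holomorphic and bounded by $D^{o(1)}$ on the ball of radius $N^{-3}$. At zero it equals $\mathbb EF(W)$. Since $\|\bar{\mathsf b}\|\le D^{-c}$, the Schwarz lemma completes the proof. ∎

The first bound in (9) is where the moving edge is needed. With a fixed edge, a change of the source by $L^{-2}$ would already be visible. With the moving edge, only changes of order $L^{-1}$ matter.

## V. The two channels combined

We now prove the theorem.

*The position of the edge.* For $i=0,1$, consider the slow statistic

$$Y=Y_i-\gamma_i(\bar{\mathsf b})-\partial_2\gamma_i(\bar{\mathsf b})(\operatorname{tr}H^2-1).$$

Both $Y^{\mathsf b}$ and $\partial_2Y^{\mathsf b}$ vanish at $\bar{\mathsf b}$. By Proposition 2, the polynomial $\Phi=\langle Y^2\rangle_{\mathsf b}$ and its derivative $\partial_2^2\Phi$ are $O(N^CD^{-2})$ there.

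Since $\Phi$ has degree $O(N)$, Cauchy's estimate lets us apply Lemma 1 with $A=\omega=N^C$. This gives $\mathbb EY^2\le D^{-c}\sigma^2$. Linearizing (8), we get

$$\mathcal E=e+u_+^{-3}(\operatorname{tr}H^2-1)+O_{\mathbb P}(D^{-c}\sigma).$$

Here $u_+=1+O(D^{-c})$, $e=2+O(D^{-c})$ and $\operatorname{tr}H^2=R^2+O_{\mathbb P}(D^{-2})$. This proves (3), and also shows that $Y_1\to1$ in probability.

*The extreme levels.* Fix $s>0$ and put $M=\lceil4sL^2\rceil$. In terms of Chebyshev polynomials,

$$\Big(\frac{2+x}4\Big)^M=\sum_{j=-M}^M4^{-M}\binom{2M}{M+j}T_{|j|}(x/2).$$

Let $f_s$ be the part of this sum with $|j|\le n$. The coefficients are at most $e^{-j^2/M}$. On $I'=\{|x|\le2+NL^{-2}\}$ we have $|T_j(x/2)|\le e^{j\sqrt N/L}$. So the truncation error on $I'$ is $O(e^{-cN^{1.2}})$.

It follows that the primitives of $f_s$ and $f_s^2$ vanishing at $-2$ satisfy (5), as do their mirror images. For $|x|\ge2$ we also have $|f_s(x)|\le((2+|x|)/4)^M$.

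For the GUE, the Laplace transforms of the edge correlation functions converge [15]. Also $\mathbb P(\|W\|>2+yL^{-2})\le Ce^{-cy^{3/2}}$ [17], so eigenvalues outside $I'$ contribute negligibly. Proposition 3 now gives

$$\mathbb E\prod_{j\le k}\operatorname{Tr}f_{s_j}(\hat H)\longrightarrow\mathbb E\prod_{j\le k}\sum_ie^{s_j\mathfrak a_i},\qquad \mathbb E\operatorname{Tr}f_1(\pm\hat H)^2=O(1). \tag{10}$$

The function $f_1$ increases on $[2,\infty)$, and $f_1(2+NL^{-2})\to\infty$. Hence the spectrum of $\hat H$ lies in $I'$ with probability tending to one. By Cauchy–Schwarz and (10) with $2k$ factors, the first limit in (10) persists when we restrict to this event.

On this event $\operatorname{Tr}f_s(\hat H)=\sum_ie^{s'z_i}+O(D^{-1})$. Here $s'=M/(4L^2)\to s$, and $z_i=4L^2\log((2+\hat\lambda_i)/4)$ for the positive eigenvalues $\hat\lambda_i$ of $\hat H$.

Thus the Laplace transforms of all correlation measures of $(z_i)$ converge to those of the Airy process. These measures determine that process, and the top $k$ points converge in law, as in [15]. Since $\lambda_i-\mathcal E=(\hat\lambda_i-2)/Y_1$, we obtain the Airy limit in (2).

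*Removing the modification.* The change made in Section III has norm $O_{\mathbb P}(1/D)$. The spectrum lies within $D^{-c}$ of $I$, where the polynomials defining $Y_i$ have derivatives at most $N^C$. So all $\lambda_i$ and $\mathcal E$ change by $O_{\mathbb P}(N^C/D)$, which is negligible.

*Independence.* The first component of (2) converges by the central limit theorem. The matrix $H/R$ is independent of $R$, and $R\to1$. So in any subsequential joint limit, $Z$ is independent of the gaps $\mathfrak a_1-\mathfrak a_k$.

The gaps determine the whole process. Indeed, the number of Airy points above $-T$ has mean $\frac2{3\pi}T^{3/2}+O(1)$ and variance $O(\log T)$ [18]. Hence $\mathfrak a_k+(3\pi k/2)^{2/3}\to0$ in probability. This proves (2). ∎

## VI. Discussion

Under (1), the dense and the soft edge differ only by a rigid random displacement. In the crossover, the limiting one-point function is the Airy density convolved with a Gaussian of variance $2D^{4/3}/K$. Its oscillations fade as that variance grows, but the law of the gaps does not change.

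Reference [2] expects the crossover to be driven by $q^2/N$. At the scale of the level spacing, the relevant parameter is instead $K/D^{4/3}$. For example, at $q\approx0.15N$ we have $q^2/N\to\infty$ and $K\gg D$, yet the averaged edge is soft. In the numerics of [2] with $N=22$ and $q=4,6,8$, the ratio $K/D^{4/3}$ is about $0.7$, $7$ and $31$. This is consistent with the onset of oscillations seen there.

The proof needs $K\gg D$ in Lemma 2 below. It also needs Lemma 3 for diagrams with up to $D^{1/3+o(1)}$ chords, which is the origin of the constant $0.12$. We do not believe that this constant has physical meaning. Smaller $q$, including the few-body case, and the other symmetry classes are not treated here.

## Appendix A: Matrix theory details

We prove Proposition 2.

*A contour formula.* We use the formula of Brézin and Hikami [19], with nested contours as in [20]. Set

$$\varrho(u,t)=D\int_{u-t/2D}^{u+t/2D}\zeta(v)\,dv-t\zeta(u),\qquad \mathcal M_{ij}=\frac{t_i\,e^{\varrho(u_i,t_i)}}{u_i-u_j+(t_i+t_j)/2D}.$$

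Near the unit circle $\varrho=O(|t|^3/D^2)$. As power series in $t$,

$$\Big\langle\prod_{i\le m}t_i\operatorname{Tr}e^{t_iH}\Big\rangle_{\mathsf b}=\oint\cdots\oint e^{\sum_it_i\zeta(u_i)}\det\mathcal M\ \prod_i\frac{du_i}{2\pi i}, \tag{11}$$

where the contours are disjoint and nested around the origin.

To derive (11), first let $B$ be Hermitian with distinct eigenvalues $a_l$. The eigenvalue density of $W+B$ is

$$\text{const}\cdot\Delta(\lambda)\,e^{-D|\lambda|^2/2}\det(e^{D\lambda_ia_l})/V(a),\qquad V(a)=\Delta(a)\,e^{D|a|^2/2}.$$

Multiplication by $\sum_ie^{t\lambda_i}$ acts on the determinant as the sum over $l$ of the shifts $a_l\mapsto a_l+h$, where $h=t/D$. This operator multiplies a function of the form $\Delta(a)\prod_l\phi(a_l)$ by

$$\frac1h\oint\frac{\phi(u+h)}{\phi(u)}\prod_l\frac{u+h-a_l}{u-a_l}\frac{du}{2\pi i}.$$

Apply it $m$ times to $V$, use Cauchy's determinant identity, and shift each $u_i$ by $-t_i/2D$. This gives (11) on large circles.

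A coefficient of total degree $d$ in (11) involves only those $b_l$ with $l\le d+m$. For $d+m\le D$ these variables are algebraically independent. So the identity holds for every complex $\mathsf b$ in all degrees that we use.

Write $\det\mathcal M=\sum_\alpha\mathcal K_\alpha(u)t^\alpha$. Applying $\prod_iP_i(\partial_{t_i})$ at $t=0$, for any polynomials $P_i$, gives

$$\Big\langle\prod_i\operatorname{Tr}P_i'(H)\Big\rangle_{\mathsf b}=\oint\cdots\oint\sum_\alpha\mathcal K_\alpha(u)\prod_iP_i^{(\alpha_i)}(\zeta(u_i))\frac{du_i}{2\pi i}. \tag{12}$$

Subtracting the planar value from a slow factor replaces its diagonal entry $De^\varrho$ by $D(e^\varrho-1)$.

*Choice of contours.* By Rouché's theorem, $(\mathcal A_{\mathsf b}\zeta)^2-4$ has four zeros in a fixed annulus about the unit circle. These are the double zeros $u_\pm$. By the maximum principle, on that annulus

$$(\mathcal A_{\mathsf b}\zeta)^2-4=u^{-2}(u-u_+)^2(u-u_-)^2\,(1+O(\|\mathsf b\|)).$$

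Hence $w=\frac12\big(\mathcal A_{\mathsf b}\zeta+\sqrt{(\mathcal A_{\mathsf b}\zeta)^2-4}\big)=u+O(\|\mathsf b\|)$ is a conformal coordinate on a smaller annulus. In this coordinate $\mathcal A_{\mathsf b}\zeta=w+1/w$.

Put $T=N^{0.3}L^2$ and $\delta=8T/D$. For the $k$ edge factors use the contours $|w|=1+i\delta$ and the discs $|t_i|\le T$. For the $j$ slow factors use $|w|=1+(1+i/j)/N$ and $|t_i|\le N^3$.

On this polydisc, all entries in edge rows are at most $De^{CN^{0.9}}$. All entries in slow rows, after centering, are at most $CN^4j$. Therefore

$$|\det\mathcal M|\le(k+j)!\,\big(De^{CN^{0.9}}\big)^k(CN^4j)^j, \tag{13}$$

and Cauchy's estimate bounds $\mathcal K_\alpha$ accordingly.

*The test functions.* An edge factor in (6) has the primitive

$$\tilde P(x)=P(\mathcal A_{\mathsf b}x+\xi_0+\xi_1x)/(\gamma_1+\xi_1).$$

Apply the Bernstein–Walsh inequality to $P$ and to $(4-x^2)P$, and recall that the Green function of $I$ is $\frac12$-Hölder. For $u$ on an edge contour and bounded $h$, this gives

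$$|\tilde P(\zeta(u)+h)|\le\frac{C\exp\big(Cn(\delta+\sqrt{|\xi|}+\sqrt{|h|})\big)}{L^2\,(1+L^2|w-w^{-1}|^2)}.$$

By Cauchy's estimate with $|h|=(\alpha/n)^2$, taking $\alpha$ derivatives costs a factor $(Cn^2)^\alpha/\alpha!$. Summing against $T^{-\alpha}$ gives $e^{Cn^2/T}$. Both $n^2/T$ and $n\delta$ are $O(N^{0.9})$.

The denominator above integrates to $O(L^{-3})=O(1/D)$, which cancels the factor $D$ in (13). For a slow factor, the inequalities of Markov and Bernstein–Walsh give $\sum_\alpha N^{-3\alpha}|Q^{(\alpha)}(\zeta(u))|\le N^C$. Each normalized trace contributes a further $1/D$. This proves (6).

For $k=0$ the exponential factors are absent, so $\langle(Y-Y^{\mathsf b})^2\rangle_{\mathsf b}=O(N^CD^{-2})$. A centered diagonal entry is $O(N^9/D)$, so also $\langle Y-Y^{\mathsf b}\rangle_{\mathsf b}=O(N^CD^{-2})$. The last assertion of the proposition follows. ∎

## Appendix B: The source cumulants from chord diagrams

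We prove Proposition 1. Put $\epsilon=D/K\le D^{-0.05}$ and $\Sigma=D^{2-c}\sigma^2$, with $c$ small.

### 1. The vertex

For a function $h$ on $\mathcal P$, let $T_h=\sum_\mu h(\mu)X_\mu\otimes X_\mu$. Then $\mathbb E\,B\otimes B=T_h$ with $h=p-D^{-2}$, and

$$h(\emptyset)=0,\qquad\sum_\mu h(\mu)=0,\qquad\|h\|_1\le2,\qquad\|h\|_2^2,\ \|h\|_\infty\le1/K. \tag{14}$$

Let $S_j$ be the mean of $(-1)^{|\mu\cap\nu|}$ over $|\mu|=q$, for a fixed $\nu$ of size $j$. Since $q$ is even, $S_j=S_{N-j}$. We claim that

$$|S_j|\le e^{-c\min(j,N-j)}. \tag{15}$$

For $j\le N/2$, choose $\lceil j/20\rceil$ disjoint pairs, each with exactly one element in $\nu$. Swapping within the first pair that $\mu$ splits is a sign-reversing involution. Each pair is split with probability at least $0.05$, given the earlier pairs. This proves (15).

Parseval's identity gives $\sum_j\binom NjS_j^2=2^N/K$. Separating the terms with $\min(j,N-j)\le N/20$, we get

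$$\sum_{0<j<N}\binom Nj|S_j|^3\le D^{0.6}+e^{-cN}2^N/K\le C\Sigma. \tag{16}$$

Regard $T_h$ as a tensor with four legs. Its Hilbert–Schmidt norm is $D\|h\|_2\le D/\sqrt K$. As a map from one leg to the other three, its Gram matrix is $D\|h\|_2^2$ times the identity, so its norm is at most $\sqrt\epsilon$. There are three ways to regard it as a map from two legs to two.

* **Passing:** $A\mapsto\sum h(\mu)X_\mu AX_\mu$. The eigenvalue on $X_\nu$ is $0$ for $\nu=\emptyset$, and $S_{|\nu|}+O(D^{-2})$ otherwise.
* **Turning:** $A\mapsto\sum h(\mu)\operatorname{Tr}(X_\mu A)X_\mu$. The eigenvalues $Dh(\nu)$ have modulus at most $\epsilon$.
* **Parallel:** the operator $T_h=T_p-\mathrm{SWAP}/D$ itself.

For the last map, note that the $\chi_i\otimes\chi_i$ are commuting involutions with one-dimensional joint eigenspaces. If $j$ of them equal $-1$, then $K^{-1}\sum_{|\mu|=q}X_\mu\otimes X_\mu=\pm S_j$. On two copies of one sector their product is $-1$, because $N\equiv2\pmod4$. So $j$ is odd, and in particular $0<j<N$.

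Thus all three maps have norm at most a constant $\rho<1$. By (14) and (16), the cubes of their Schatten 3-norms are at most $C\Sigma$.

### 2. A bound for each diagram

By Wick's theorem, $D^f\kappa(l_1,\dots,l_f)$ is a sum over connected pairings. Each pairing gives a directed 4-regular graph $\Gamma$ with $s=\frac12\sum l_i$ vertices, traversed by $f$ closed strands. Its value $\mathcal N(\Gamma)$ is the contraction of one $T_h$ per vertex.

If $\Gamma$ has a loop, then $\mathcal N=0$ by the first two relations in (14). The same holds if $\Gamma$ has a cut vertex. Indeed, a piece attached by two edges is a matrix commuting with every $X_\nu$. It is therefore a scalar, and acts like a loop. We discard all such diagrams.

Call two vertices *linked* if exactly two edges join them. We call $\Gamma$ a *necklace* if $s=2$ or if the links form a cycle. Otherwise the links divide the vertices into maximal paths, called *chains*, which may be single vertices. Let $t$ be the number of chains. Let $m$ be the number of interior vertices of chains that act as turning maps along their chain.

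**Lemma 2.** *If $\Gamma$ is not a necklace, then*

$$|\mathcal N(\Gamma)|\le C\,\frac{D^2}K\,\rho^sD^{-c(t+m)}. \tag{17}$$

*Proof.* Forget the direction of the strands. A graph without loops or cut vertices has an acyclic orientation with one source and one sink [21]. Contracting in such an order bounds $|\mathcal N|$ by a product of norms.

The source and sink together give $D^2/K$. An *odd* vertex, meaning one of in-degree 1 or 3, gives $\sqrt\epsilon$. Every other vertex gives at most $\rho$. An interior turning vertex gives $\epsilon$, unless it is the source or the sink. It therefore suffices to find an orientation with at least $t/48$ odd vertices.

Start with any such orientation, and let $o$ be its number of odd vertices. The *level* of a vertex is the length of the longest path to it from the source. A *fork* is a vertex of in-degree 2 with distinct predecessors. Let $\varphi$ be the number of forks.

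A lowest vertex of a chain is the source, the sink, odd, or a fork. If $o=\varphi=0$, then $\Gamma$ consists of two doubled paths from source to sink, so it is a necklace. Hence $o+\varphi\ge\max(1,t-2)\ge t/3$.

Each fork $v$ has a predecessor $u$ one level below it, and $u$ is not the source. At most $3o$ forks have $u$ odd. Among the remaining edges $uv$, greedily choose at least $1/32$ of them, pairwise disjoint and with no edges between different chosen pairs.

Reverse the chosen edges. Raising the level of each $u$ by $2/3$ and lowering that of each $v$ by $2/3$ shows that the result is acyclic. Each reversal creates two odd vertices. There are now at least $o+(\varphi-3o)_+/16\ge t/48$ of them. ∎

### 3. Counting chord diagrams

There are about $t^t$ ways to connect $t$ chains, and $t$ can be as large as $n_*$. So (17) cannot be summed directly. We use positivity in a slightly smaller fermion system.

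Call a function $g$ on $\mathcal P$ *admissible* if it depends only on $|\mu|$ and satisfies $\|g\|_1\le1$ and $\|g\|_2\le K^{-1/2}$. For a pairing $\pi$ of $2t$ points on a circle, put

$$w(\pi)=\sup\Big|\sum_{(\mu_a)}\prod_ag_a(\mu_a)\prod_{a,a'\text{ crossing}}(-1)^{|\mu_a\cap\mu_{a'}|}\Big|.$$

Here $a$ runs over the chords, and the supremum is over admissible $g_a$. Fix $\theta=0.99$.

**Lemma 3.** *For $t\le n_*$, we have $\sum_\pi w(\pi)^\theta\le N^{Ct}$.*

*Proof.* Put $\alpha=0.12$, and $\beta_j=\max(j/N,\alpha)$ for $j<N/2$. The value $g^{(j)}$ of an admissible function on sets of size $j$ satisfies

$$|g^{(j)}|\le(N+1)\,\beta_j^j(1-\beta_j)^{N-j}. \tag{18}$$

For $j\ge\alpha N$ this follows from $|g^{(j)}|\le\binom Nj^{-1}$. For $j<\alpha N$, use $|g^{(j)}|\le(K\binom Nj)^{-1/2}$. With $\mathsf h$ the binary entropy, it then suffices that

$$\tfrac12\big(\mathsf h(\alpha)+\mathsf h(x)\big)\ge-x\log_2\alpha-(1-x)\log_2(1-\alpha)\qquad(0\le x\le\alpha).$$

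This holds by concavity. There is equality at $x=\alpha$, and at $x=0$ it reads $0.264\ldots\ge0.184\ldots$

Define a *color* to be a pair $(j,\omega)$ with $\omega^{2N}=1$. Attach to it the function $\phi(0)=1-\beta_j$, $\phi(1)=\omega\beta_j$. Extend $g$ by zero to all subsets. By (18) and Fourier inversion in $\omega$, $g$ is a combination of the functions $\phi^{\otimes N}$, with total coefficient mass at most $N^C$.

The crossing sign factorizes over the $N$ sites. Hence $w(\pi)\le N^{Ct}\max_{\mathfrak c}|z(\pi,\mathfrak c)|^N$, where $\mathfrak c$ runs over colorings of the chords and

$$z(\pi,\mathfrak c)=\sum_{y\in\{0,1\}^t}\prod_a\phi_{\mathfrak c_a}(y_a)\prod_{a,a'\text{ crossing}}(-1)^{y_ay_{a'}}.$$

Clearly $|z|\le1$. With $M=\lfloor\theta N/2\rfloor$, it remains to bound $\sum_{\pi,\mathfrak c}|z|^{2M}$.

Expand $z^M\bar z^M$ over subsets $\mu$ of two blocks of $M$ sites. Summing over colors gives each chord the weight

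$$v(\mu)=2N\,\mathbf 1\{\mu\text{ meets both blocks equally}\}\sum_j\beta_j^{|\mu|}(1-\beta_j)^{2M-|\mu|}.$$

This weight is nonnegative, is supported on even sets, and has total mass at most $2N^2$. So

$$\sum_{\pi,\mathfrak c}|z(\pi,\mathfrak c)|^{2M}=\mathbb E\operatorname{tr}A^{2t},\qquad A=\sum_\mu\sqrt{v(\mu)}\,J_\mu X_\mu,$$

where $A$ is a Hermitian Gaussian matrix on $2M$ Majorana fermions.

The matrix Khintchine inequality [22] gives $\mathbb E\|A\|\le N^C$. The squared Lipschitz constant of $\|A\|$ is at most $\sup_{\|\psi\|=1}\sum_\mu v(\mu)\langle\psi,X_\mu\psi\rangle^2$, a weighted form of the commutation index of [23]. To bound it, note that

$$\sum_{|\mu|\text{ even}}\beta^{|\mu|}(1-\beta)^{2M-|\mu|}\langle\psi,X_\mu\psi\rangle^2=\operatorname{Re}\Big\langle\psi^{\otimes2},\prod_{l=1}^{2M}(1-\beta+i\beta\,\chi_l\otimes\chi_l)\,\psi^{\otimes2}\Big\rangle .$$

The product has norm $(\beta^2+(1-\beta)^2)^M\le0.7888^M\le C2^{-0.169N}$ for $\beta\in[\alpha,\frac12]$. Since $n_*=2^{N/6+o(N)}$, Gaussian concentration gives

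$$(\mathbb E\|A\|^{2t})^{1/2t}\le N^C+CN\big(t\,2^{-0.169N}\big)^{1/2}\le N^C.\qquad∎$$

### 4. Summation

*Collapsing the chains.* A chain of $k$ vertices is a product of $k$ of the maps in B.1. For a suitable pairing of its four outer legs it equals $T_{h'}$, with $\|h'\|_2\le K^{-1/2}$ and $\|h'\|_1\le2k$. The first bound holds because each map is a contraction. For the second there are three cases.

* If all vertices are passing, then $h'=p^{*k}-D^{-2}$, with convolution in the group of even sets modulo complements.
* If some vertex is turning, all factors are diagonal in the basis $X_\nu$, and $|h'|\le|h|$.
* If the vertices are parallel, the coefficients of $T_p^k$ have $\ell^1$ norm at most one. Also $\|T_h^k-T_p^k\|\le k/D$, so the coefficients of the difference have $\ell^1$ norm at most $k$.

*Joining the strands.* The collapsed graph has $t$ vertices and at most $f$ strands. Exchange the outgoing legs at up to $f-1$ vertices, so that the strands merge into one.

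The exchanged tensor commutes with all $X_\nu\otimes X_\nu$, so it equals some $T_{h''}$. Its Hilbert–Schmidt norm is unchanged. Thus $\|h''\|_2\le K^{-1/2}$ and $\|h''\|_1\le D/\sqrt K\le D^{1/2}$.

All these coefficient functions depend only on $|\mu|$, by invariance under even permutations of the fermions. The single strand defines a pairing $\pi$ of $2t$ points. If $k_a$ are the chain lengths, then

$$|\mathcal N(\Gamma)|\le D^{(f+1)/2}\,w(\pi)\prod_a2k_a. \tag{19}$$

The diagram $\Gamma$ can be recovered from $\pi$, the chain lengths, the positions of the interior turning vertices, and a bounded number of choices per chord.

*The sum.* Choose $r>1$ with $r^4\rho^{1-\theta}<1$. We claim that, summing over unlabeled diagrams,

$$\sum_{\Gamma:\ 3\le s\le n_*}|\mathcal N(\Gamma)|\,r^{4s}D^{-(f-2)_+/2}\le C\Sigma. \tag{20}$$

For diagrams other than necklaces, multiply (17) raised to the power $1-\theta$ by (19) raised to the power $\theta$. The sum over the length and the turning vertices of one chain is at most

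$$\sum_k2k\,\big(r^4\rho^{1-\theta}(1+D^{-c})\big)^k\le C.$$

By Lemma 3, the diagrams with $t$ chains contribute at most $D^2(N^CD^{-c})^t$ to (20). For a large constant $t_0$, the sum over $t\ge t_0$ is at most one.

For $t<t_0$ there are boundedly many collapsed graphs, and (17) alone gives $CD^{2-c}/K$.

A necklace with $s\ge3$ is the trace of a product of $s$ of the maps in B.1, possibly with one swap. Apply Hölder's inequality with three Schatten 3-norms. If $m'$ of the maps are turning, this gives the bound $C\Sigma\rho^sD^{-c(m'-3)_+}$. The sum over all necklaces, weighted by $r^{4s}$, is then $O(\Sigma)$. This proves (20).

An unlabeled diagram arises from at most $f!\prod_il_i\le f!\,C^fr^{2s}$ pairings. The nonzero diagrams with $s=2$ give $\kappa(2,2)=2\|h\|_2^2$ and a contribution of modulus at most $\epsilon$ to $\kappa(4)$. Hence (20) yields

$$\|\kappa_1\|\le C(\epsilon+\Sigma/D),\qquad \frac{\|\kappa_f\|}{f!}\le C^f\,\Sigma\,D^{-f}D^{(f-2)/2}\quad(f\ge2).$$

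These are the bounds of Proposition 1. ∎
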